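# ADAPTIVE GRADIENT METHODS CAN BE POLYNOMIALLY FASTER THAN SGD WITH LARGE BATCHES, IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive gradient methods appear to gain the most over SGD when the mini-batch is large. We prove that such a gain holds in the worst case for Lipschitz convex losses of smooth models, with no dependence on the dimension and no sparsity or growth assumption. With batch size $b$, full-matrix AdaGrad restarted after each epoch finds an $\epsilon$-stationary point in $O(\epsilon^{-7/2}+\epsilon^{-4}/\sqrt b)$ iterations. SGD needs $\Omega(\epsilon^{-4})$ iterations at every batch size, even if its step sizes are chosen with full knowledge of the objective. For convex problems the two bounds are $O(\epsilon^{-3/2}+\epsilon^{-2}/\sqrt b)$ and $\Omega(\epsilon^{-2})$, and $\sqrt b$ improves to $b$ under interpolation. An Adam-type variant gives a similar speedup for non-convex losses.

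## 1 INTRODUCTION

We study the training objective

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\ell_i(h_i(x)), \tag{1}$$

where $h_i:\mathbb R^d\to\mathbb R^k$ is the output of a smooth model on sample $i$ and $\ell_i$ is a Lipschitz, possibly non-smooth, loss. In each iteration the optimizer sees one vector: the average gradient of a mini-batch at one point.

Huang et al. (2020) asked whether adaptive methods are provably faster than SGD on finite sums. They restricted the memory of AdaGrad to one epoch and obtained an $\tilde O(T^{-1/2})$ rate for smooth objectives under the strong growth condition. This left two issues. First, SGD has the same rate under that condition (Vaswani et al., 2019). Second, they argued that adaptivity should pay off at large batch sizes, but their bound simply favors the full batch, and they left the choice of batch size open. Experiments do show that the benefit of preconditioning grows with the batch size (Zhang et al., 2019; Kunstner et al., 2023).

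Later separations rely on special geometry or on a restricted competitor. Jiang et al. (2025) gain a factor of $d$ when stationarity is measured in the $\ell_1$-norm. Vaswani et al. (2026) show that Adam beats constant-step gradient descent on separable logistic regression, where a line search also converges linearly. For non-smooth losses, Deng & Gao (2021) asked whether the batch-independent $O(\epsilon^{-4})$ bound for SGD is tight.

Our contributions are the following.

- We prove that restarted full-matrix AdaGrad converts a batch of size $b$ into a $\sqrt b$-fold reduction in iterations, up to a factor $\epsilon^{-1/2}$ (Theorems 1 and 2). For convex problems with interpolation, the reduction is $b$-fold up to the same factor.
- We extend the speedup to non-convex losses, going below the $O(\delta^{-1}\epsilon^{-3})$ complexity of Goldstein stationarity (Theorem 3).
- We prove that no choice of scalar step sizes lets SGD benefit from mini-batches in the worst case (Theorem 4).

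To our knowledge, these are the first dimension-free improvements on the exponents in Table 1 that use only mini-batch gradients of (1).

Table 1: Iterations needed to reach accuracy $\epsilon$ with batch size $b$.

| Setting | Algorithm | Iterations |
|---|---|---|
| Convex loss, smooth model | SGD (Davis & Drusvyatskiy, 2019) | $O(\epsilon^{-4})$ |
| | SGD, any step sizes (Theorem 4) | $\Omega(\epsilon^{-4})$ |
| | **AdaGrad-restart** | $O(\epsilon^{-7/2}+\epsilon^{-4}/\sqrt b)$ |
| Convex loss, linear model | SGD (Nemirovski & Yudin, 1983) | $O(\epsilon^{-2})$ |
| | SGD, any step sizes (Theorem 4) | $\Omega(\epsilon^{-2})$ |
| | **AdaGrad-restart** | $O(\epsilon^{-3/2}+\epsilon^{-2}/\sqrt b)$ |
| | **AdaGrad-restart**, interpolation | $O(\epsilon^{-3/2}+\epsilon^{-2}/b)$ |
| Non-convex loss | Cutkosky et al. (2023) | $O(\delta^{-1}\epsilon^{-3})$ |
| | **Adam-restart** | $O(\delta^{-1}(\epsilon^{-5/2}+\epsilon^{-3}/\sqrt b))$ |

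**Gradient Access vs. Loss Access.** Methods with a stronger oracle can need fewer iterations than ours. They smooth each $\ell_i$ explicitly (Nesterov, 2005; Drusvyatskiy & Paquette, 2019) or solve a subproblem built from the losses in the batch (Deng & Gao, 2021). Randomized smoothing (Duchi et al., 2012) queries many points per iteration and pays a factor $d^{1/4}$. Our methods receive exactly the information that SGD receives.

## 2 PRELIMINARIES

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $B(x,\delta)$ is a closed ball. The Jacobian of $h_i$ is $J_i$. We write $\nabla f_i(x)=J_i(x)^\top e_i(x)$, where $e_i(x)$ is a fixed measurable choice of (sub)gradient of $\ell_i$ at $h_i(x)$. There are $T$ epochs of $m$ iterations, and $\Delta$ is an upper bound on $f(x_1)-\inf f$.

**Sampling Strategy.** Under *independent sampling*, each batch consists of $b$ independent uniform indices. Under *random shuffling*, each epoch draws a fresh permutation and uses its first $m$ blocks of size $b$. This requires $mb\le n$, and $mb=n$ is one pass over the data.

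**Restarts for AdaGrad.** Within an epoch we run the dual-averaging form of full-matrix AdaGrad (Duchi et al., 2011) on a closed convex set $W$ with $0\in W\subseteq B(0,1)$. Let $g_1,g_2,\dots$ be the mini-batch gradients of this epoch, and let $G$ bound their norms. Set $v_1=0$ and

$$V_j=m\lambda^2G^2I+\sum_{s\le j}g_sg_s^\top,\qquad v_{j+1}=\arg\min_{v\in W}\Big\{\eta\sum_{s\le j}\langle g_s,v\rangle+\frac12v^\top V_j^{1/2}v\Big\}. \tag{2}$$

*AdaGrad-restart* starts epoch $t$ at $x_t$ with a closed convex set $X_t$ satisfying $x_t\in X_t\subseteq B(x_t,\delta)$. It takes $W=(X_t-x_t)/\delta$ and evaluates $g_j$ at $x_t+\delta v_j$. The epoch ends with

$$x_{t+1}=x_t+\frac\delta m\sum_{j=1}^m v_j. \tag{3}$$

As in the AdaGrad-window method of Huang et al., the second-moment matrix holds at most one epoch of gradients. Here it is emptied between epochs, and the iterates are averaged.

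*Adam-restart* takes $W=B(0,1)$ and uses $\delta v_j/m$ as its $j$-th increment. It evaluates $g_j$ at $x_t+\frac\delta m(\sum_{s<j}v_s+\tau_jv_j)$, with independent $\tau_j$ uniform on $[0,1]$, and also ends with (3). When the constraint is inactive, the increment is a first moment preconditioned by the inverse square root of a second moment. This construction follows Cutkosky et al. (2023) and Ahn et al. (2024).

## 3 MAIN RESULTS

**Assumptions.**

(A1) Each $\ell_i$ is 1-Lipschitz.

(A2) $\|J_i(x)\|_F\le G$ and $\|J_i(x)-J_i(y)\|\le\beta\|x-y\|$ for all $i,x,y$.

(A3) Each $\ell_i$ is convex.

Together they imply

$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle-\tfrac\beta2\|y-x\|^2. \tag{4}$$

For $\beta>0$ we use the standard stationarity measure for such functions, the gradient norm of the Moreau envelope (Davis & Drusvyatskiy, 2019):

$$\mathcal G(x)=2\beta\|x-\hat x\|,\qquad \hat x=\arg\min_y\{f(y)+\beta\|y-x\|^2\}.$$

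**Parameters.** An epoch *at level* $\alpha\in(0,1]$ uses

$$m=\Big\lceil\max\Big\{\Big(\frac3\alpha\Big)^{3/2},\frac{9}{\alpha^2\sqrt b}\Big\}\Big\rceil,\quad \lambda=\max\{4m^{-1/3},b^{-1/2}\},\quad \rho=\sqrt{\frac\lambda m+\frac1{mb}},\quad \eta=\frac{\lambda}{2\rho\sqrt m}.$$

We say that *interpolation* holds if one point minimizes every $f_i$ over $X_t$. In that case we may use the *interpolation parameters*: replace $\sqrt b$ by $b$ in $m$, and take $\lambda=\max\{4m^{-1/3},3(mb)^{-1/4}\}$.

The first two theorems hold for both sampling strategies.

**Theorem 1** (AdaGrad-restart, non-convex objectives). *Assume (A1)–(A3) with $\beta>0$, and let $0<\epsilon\le G$. Run every epoch at level $\alpha=\epsilon/(140G)$, with $\delta=G\alpha/\beta$ and $X_t=B(x_t,\delta)$. For every positive integer $T\ge\Delta/(\beta\delta^2)$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t)\le\epsilon.$$

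**Theorem 2** (AdaGrad-restart, convex objectives). *Assume (A1)–(A3) with $\beta=0$. Run epoch $t$ at level $(3/4)^t$, with $X_t=X=B(x_1,D)$ and $\delta=2D$. Then*

$$\mathbb Ef(x_t)-\min_Xf\le200\,GD\,(3/4)^t.$$

*Under interpolation, the same bound holds with the interpolation parameters.*

For non-convex losses we use the Goldstein measure $\mathcal G_\delta(x)=\operatorname{dist}(0,\operatorname{conv}\{\nabla f(y):y\in B(x,\delta)\})$.

**Theorem 3** (Adam-restart, non-convex losses). *Assume (A1) and (A2), and let each $\ell_i$ be continuously differentiable. Run every epoch at level $\alpha$ with independent sampling. If $\beta\delta\le G(\alpha/3)^{1/4}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G_\delta(x_t)\le\frac{2\Delta}{\delta T}+8G\alpha.$$

In the next theorem, *SGD* means any sequence $x^{(s+1)}=x^{(s)}-\eta_sg_s$ with $x^{(1)}=x_1$. The step sizes $\eta_s\ge0$ are arbitrary and may depend on the whole function. This covers all schedules, line searches, Polyak steps, AdaGrad-Norm, and the AdaGrad-truncation method of Huang et al. As usual, an instance includes the choice of subgradients at kinks.

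**Theorem 4** (Lower bounds for SGD). *There is an absolute constant $c>0$ for which the following holds. In each case below, there is an instance satisfying (A1)–(A3), with $d=2$, $k\le3$ and $f_1=\dots=f_n$, on which every run of SGD with every batch size has the stated property.*

*(a) Let $\beta=0$ and $\epsilon\le cGD$. A minimizer lies in $X=B(x_1,D)$, but the first $c(GD/\epsilon)^2$ iterates have error greater than $\epsilon$. So does every convex combination of those iterates that lie in $X$. This remains true if the iterates are projected onto $X$.*

*(b) Let $0<\beta\Delta\le G^2$ and $\epsilon\le c\sqrt{\beta\Delta}$. Then $f(x_1)-\inf f\le\Delta$, and $\mathcal G(x^{(s)})>\epsilon$ for all $s\le c\beta\Delta G^2/\epsilon^4$.*

Since their components are identical, these instances satisfy both interpolation and the strong growth condition.

## 4 OVERVIEW OF ANALYSIS

Theorems 1 and 2 follow from one fact: up to a small error, an epoch halves the gap to the best point of $X_t$.

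**Lemma 1.** *Under (A1)–(A3), an epoch of AdaGrad-restart at level $\alpha$ satisfies*

$$\mathbb E[f(x_{t+1})\mid x_t]-\min_{X_t}f\le\frac12\Big(f(x_t)-\min_{X_t}f\Big)+25G\delta\alpha+8\beta\delta^2.$$

*Under interpolation, this also holds with the interpolation parameters.*

We prove it here from three auxiliary lemmas. All remaining proofs are in the appendix.

Condition on $x_t$ and replace $f_i$ by $v\mapsto f_i(x_t+\delta v)/(G\delta)$. The assumptions then hold with $G=1$, and with $\kappa=\beta\delta/G$ in place of $\beta$. The epoch starts at $0$ and stays in the unit ball. Both parameter choices satisfy

$$\lambda\sqrt m\ge4,\qquad \rho m\ge1,\qquad \rho\le\lambda^2/5,\qquad\rho\le\alpha. \tag{5}$$

For $u\in W$, define

$$R(u)=\frac1m\sum_j\langle g_j,v_j-u\rangle,\qquad Q(u)=\frac1m\sum_j\langle g_j,u\rangle^2.$$

The regret inequality of Duchi et al. (2011) reads

$$mR(u)\le\frac1{2\eta}\underbrace{u^\top V_m^{1/2}u}_{\mathrm{S1}}+\frac\eta2\underbrace{\sum_jg_j^\top V_{j-1}^{-1/2}g_j}_{\mathrm{S2}}. \tag{6}$$

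The usual analysis bounds both terms through $\operatorname{tr}V_m^{1/2}$ and never improves on SGD over a ball. Cutkosky (2020) pointed out that keeping S1 can give a better bound for favorable gradients and comparators. We show that problem (1) always produces such gradients and comparators.

### 4.1 UPPER BOUND OF S2

Let $C=\frac1n\sum_iJ_i(0)^\top J_i(0)$, so that $\operatorname{tr}C\le1$. For a linear model, every full gradient $g$ satisfies $gg^\top\preceq C$, however abruptly the loss derivatives change. The full gradients therefore lie in one ellipsoid of bounded trace, and a large batch keeps the observed gradients near it. This removes the dimension from S2. The algorithm never needs to know $C$.

**Lemma 2.** *Under (A1) and (A2), both methods satisfy*

$$\mathbb E\,\mathrm{S2}\le\sqrt{2m}\,\Big(4+\frac2{b\lambda}+\frac{2\kappa^2}\lambda\Big).$$

By Cauchy–Schwarz, $\mathrm{S1}\le\sqrt{m(\lambda^2+Q(u))}\le\sqrt m\,(\lambda+Q(u)/\lambda)$. Substitute these bounds and the value of $\eta$ into (6). With $\omega=\kappa^2/(\rho m)$, every fixed $u\in W$ satisfies

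$$\mathbb ER(0)\le2\rho+\omega,\qquad\mathbb ER(u)\le3\rho+\omega+\frac\rho{\lambda^2}\,\mathbb EQ(u). \tag{7}$$

### 4.2 UPPER BOUND OF S1

Let $\bar g_j$ be the conditional mean of $g_j$ just before batch $j$ is drawn. Under shuffling it is not the full gradient, but it is an approximate subgradient.

**Lemma 3.** *For AdaGrad-restart under (A1)–(A3), there are random variables $\zeta_j\ge0$ with $\zeta:=\frac1m\sum_j\mathbb E\zeta_j\le12\rho+4\kappa$ such that*

$$\langle\bar g_j,v_j-w\rangle\ge f(v_j)-f(w)-\zeta_j\quad\text{for all }w\in W.$$

Now let $u$ minimize $f$ over $W$, and put $\Gamma=f(0)-f(u)$. When $0$ and $u$ are both nearly optimal, small regret against both forces most gradients to be nearly orthogonal to $u$. The preconditioner then allows long steps toward $u$. A related self-bounding argument gives fast rates in fixed dimension for MetaGrad (van Erven & Koolen, 2016).

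**Lemma 4.** *Let $K=\mathbb ER(u)+\mathbb ER(0)+2\Gamma+2\zeta$. Then $K\ge0$ and $\mathbb EQ(u)\le K+1/b$. Under interpolation, $\mathbb EQ(u)\le K$.*

**Proof of Lemma 1.** If $\kappa>1$, the claim holds because $f$ is 1-Lipschitz on the unit ball. Otherwise $\omega\le\kappa$ by (5).

The general parameters satisfy $\lambda^2b\ge1$, and under interpolation the term $1/b$ is absent. In both cases, (5) and Lemma 4 give $\rho\lambda^{-2}\mathbb EQ(u)\le K/5+\rho$. By (7),

$$\mathbb ER(u)\le4\rho+\kappa+\tfrac15\big(\mathbb ER(u)+2\rho+\kappa+2\Gamma+2\zeta\big).$$

Hence $\mathbb ER(u)\le\frac12(\Gamma+\zeta+11\rho+3\kappa)$.

Let $\bar v$ be the average of the $v_j$. Applying (4) at $\bar v$ gives $f(\bar v)\le\frac1m\sum_jf(v_j)+\kappa/2$. By Lemma 3,

$$\mathbb Ef(\bar v)-f(u)\le\mathbb ER(u)+\zeta+\kappa/2\le\Gamma/2+25\rho+8\kappa.$$

Use $\rho\le\alpha$ and undo the scaling. ∎

## 5 COMPLEXITY ANALYSIS

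Adding up the epoch lengths, which grow geometrically in Theorem 2, gives the following counts.

**Corollary 1** (Non-convex objectives). *For $\epsilon\le\min\{G,\sqrt{\beta\Delta}\}$, a uniformly chosen $x_t$ of AdaGrad-restart satisfies $\mathbb E\,\mathcal G(x_t)\le\epsilon$ after a total of*

$$O\Big(\frac{\beta\Delta G^{3/2}}{\epsilon^{7/2}}+\frac{\beta\Delta G^2}{\epsilon^4\sqrt b}\Big)$$

*iterations.*

**Corollary 2** (Convex objectives). *For $\epsilon\le GD$, AdaGrad-restart reaches expected error $\epsilon$ in*

$$O\Big(\Big(\frac{GD}\epsilon\Big)^{3/2}+\frac1{\sqrt b}\Big(\frac{GD}\epsilon\Big)^2\Big)$$

*iterations. Under interpolation, $\sqrt b$ is replaced by $b$.*

These bounds suggest how to choose the batch size. Treat $G,D,\beta,\Delta$ as constants. At $b=1$, AdaGrad-restart matches SGD. Its guaranteed advantage grows like $\sqrt b$ until $b\approx1/\epsilon$, at the price of $\sqrt b$ times more sample gradients. In the convex case with interpolation, the advantage grows like $b$ until $b\approx\epsilon^{-1/2}$, and the number of sample gradients stays $O(\epsilon^{-2})$.

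We count sequential gradient evaluations, not arithmetic. As in GGT (Agarwal et al., 2019), $V_j$ is a multiple of the identity plus a matrix of rank at most $m$. The update can therefore be computed from the $m$ stored gradients without forming a $d\times d$ matrix.

## 6 THE BOUNDED JACOBIAN ASSUMPTION

For a linear predictor $h_i(x)=\langle a_i,x\rangle$, (A2) holds with $G=\max_i\|a_i\|$ and $\beta=0$. Theorem 2 thus covers hinge, absolute and logistic losses on arbitrary bounded data. Theorem 3 covers sigmoid and other non-convex losses. Networks with smooth activations satisfy (A2) on bounded regions, while ReLU networks do not.

For scalar outputs, the Frobenius and spectral norms of $J_i$ coincide. For $k$ outputs they differ by at most $\sqrt k$. Some restriction of this kind is necessary. With only a spectral bound, taking $h_i(x)=Gx$ makes every convex $G$-Lipschitz function an instance of (1). No method then improves on $\epsilon^{-2}$ in high dimension (Nemirovski & Yudin, 1983). Liu (2026) proves a corresponding high-dimensional barrier for general weakly convex functions.

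Frobenius bounds also underlie the dimension-free algorithms of Karmarkar et al. (2025) for matrix games, which use matrix-vector products.

## 7 CONCLUSION

On a standard rotation-invariant class of training problems, full-matrix AdaGrad with one epoch of memory benefits polynomially from large batches, while SGD does not benefit under any step sizes. We do not claim that the exponents $3/2$ and $7/2$ are optimal. The upper bounds do not cover diagonal preconditioners or the sliding-window update itself, and the lower bounds do not cover momentum.

## A PROOFS FOR SECTION 4

We keep the scaling of Section 4. Let $S_j$ be the set from which batch $j$ is drawn. It is $\{1,\dots,n\}$ under independent sampling and the set of unused indices under shuffling. In the latter case, $S_j$ is a uniformly random subset of fixed size at least $b(m-j+1)$. Hence

$$\frac1m\sum_j|S_j|^{-1/2}\le\frac2{\sqrt{mb}}. \tag{8}$$

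We repeatedly use the following fact. An average of $s$ vectors of Euclidean norm at most one, drawn with or without replacement, has variance at most $1/s$.

**Proof of (5).** Since $\lambda\ge4m^{-1/3}$, we have $\lambda\sqrt m\ge4$, $\rho m\ge\sqrt{\lambda m}\ge1$ and $\lambda/m\le\lambda^4/64$.

For the general parameters, $1/b\le\lambda$, so $\rho^2\le2\lambda/m$. This is at most $\lambda^4/32$. It is also at most $8\max\{m^{-4/3},(m\sqrt b)^{-1}\}\le\alpha^2$.

For the interpolation parameters, $\rho^2\le\lambda^4(1/64+1/81)\le\lambda^4/25$. Also, $m^{-1}(mb)^{-1/4}$ is a weighted geometric mean of $m^{-4/3}$ and $(mb)^{-1}$. Thus $\rho^2\le5\max\{m^{-4/3},(mb)^{-1}\}\le\alpha^2$. ∎

**Proof of (6).** Put $H_j=V_j^{1/2}$ and $\Psi_j(v)=\sum_{s\le j}\langle g_s,v\rangle+v^\top H_jv/(2\eta)$. The matrix square root is monotone, so $H_j\succeq H_{j-1}$. Since $v_j$ minimizes $\Psi_{j-1}$ over $W$,

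$$\begin{aligned}\Psi_j(v_{j+1})&\ge\Psi_{j-1}(v_j)+\tfrac1{2\eta}(v_{j+1}-v_j)^\top H_{j-1}(v_{j+1}-v_j)+\langle g_j,v_{j+1}\rangle\\&\ge\Psi_{j-1}(v_j)+\langle g_j,v_j\rangle-\tfrac\eta2g_j^\top H_{j-1}^{-1}g_j.\end{aligned}$$

Sum over $j$, and use $\Psi_0(v_1)=0$ and $\Psi_m(v_{m+1})\le\Psi_m(u)$. ∎

**Proof of Lemma 2.** For positive definite $P$ and $H$, expanding $\|P^{1/2}-P^{-1/2}H\|_F^2\ge0$ gives

$$2\operatorname{tr}H\le\operatorname{tr}P+\operatorname{tr}(P^{-1}H^2). \tag{9}$$

With $P=H_j$ and $H=H_{j-1}$, this yields $g_j^\top H_j^{-1}g_j\le2\operatorname{tr}(H_j-H_{j-1})$. Since $\|g_j\|^2\le1\le m\lambda^2$, we have $V_j\preceq2V_{j-1}$, and so $H_{j-1}^{-1}\preceq\sqrt2H_j^{-1}$. Therefore

$$\mathrm{S2}\le2\sqrt2\operatorname{tr}(H_m-H_0).$$

Apply (9) again, with $H=H_m$ and $P=\sqrt m(\lambda I+C)$. Here $\operatorname{tr}P\le\operatorname{tr}H_0+\sqrt m$ and $\operatorname{tr}(P^{-1}V_0)\le\operatorname{tr}H_0$. Writing $\|g\|_*^2=g^\top(\lambda I+C)^{-1}g$, we obtain

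$$\mathrm{S2}\le\sqrt{2m}\Big(1+\frac1m\sum_j\|g_j\|_*^2\Big). \tag{10}$$

Form $g_j'$ from $g_j$ by replacing each Jacobian with $J_i(0)$, keeping the loss derivatives $e_i$ at the query point. Then $\|g_j-g_j'\|\le\kappa$, so $\|g_j\|_*^2\le2\|g_j'\|_*^2+2\kappa^2/\lambda$.

Condition on the past and on the query point. The mean of $g_j'$ is $p_j=|S_j|^{-1}\sum_{i\in S_j}J_i(0)^\top e_i$, and its variance in $\|\cdot\|_*$ is at most $1/(b\lambda)$.

Let $C_j=|S_j|^{-1}\sum_{i\in S_j}J_i(0)^\top J_i(0)$. Because $\|e_i\|\le1$, Cauchy–Schwarz gives $\langle p_j,w\rangle^2\le w^\top C_jw$ for every $w$. Thus

$$\|p_j\|_*^2\le\|(\lambda I+C)^{-1/2}C_j(\lambda I+C)^{-1/2}\|\le1+\|C_j-C\|_F/\lambda.$$

Under independent sampling, $C_j=C$. Under shuffling, $\mathbb E\|C_j-C\|_F\le|S_j|^{-1/2}$. By (8) and (5), the average of $\mathbb E\|p_j\|_*^2$ over $j$ is at most $3/2$. The average of $\mathbb E\|g_j\|_*^2$ is then at most $3+2/(b\lambda)+2\kappa^2/\lambda$. Insert this into (10). ∎

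**Proof of Lemma 3.** Let $f_S$ be the average of the $f_i$ over $S$. Let $Z_j$ be the oscillation (supremum minus infimum) of $f-f_{S_j}$ on the unit ball. Averaging (4) over $S_j$ proves the stated inequality with $\zeta_j=Z_j+2\kappa$. Under independent sampling, $Z_j=0$.

For shuffling we use Rademacher complexity, as in Shamir (2016), together with two published facts.

- The expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963; Gross & Nesme, 2010).
- For 1-Lipschitz $\psi_i:\mathbb R^k\to\mathbb R$, independent signs $\sigma_i$ and independent sign vectors $\xi_i$, we have $\mathbb E\sup_v\sum_i\sigma_i\psi_i(A_iv)\le\sqrt2\,\mathbb E\sup_v\sum_i\langle\xi_i,A_iv\rangle$ (Maurer, 2016).

Let $\phi_i(v)=\ell_i(h_i(0)+J_i(0)v)$, and define $\phi$ and $\phi_S$ by averaging. Then $|f_i-\phi_i|\le\kappa/2$ on the unit ball. Put $s=|S_j|$. The first fact, symmetrization and the second fact give, for either sign,

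$$\mathbb E\sup_{\|v\|\le1}\pm(\phi-\phi_{S_j})(v)\le\frac{2\sqrt2}s\,\mathbb E\Big\|\sum_{l=1}^sJ_{i_l}(0)^\top\xi_l\Big\|\le\frac{2\sqrt2}{\sqrt s},$$

where the $i_l$ are independent uniform indices. Hence $\mathbb EZ_j\le6|S_j|^{-1/2}+2\kappa$. Now use (8) and $(mb)^{-1/2}\le\rho$. ∎

**Proof of Lemma 4.** By Lemma 3 and the optimality of $u$, both

$$A_j=\langle\bar g_j,v_j-u\rangle+\zeta_j\qquad\text{and}\qquad B_j=\langle\bar g_j,v_j\rangle+\Gamma+\zeta_j$$

are non-negative. Since $\langle\bar g_j,u\rangle=B_j-A_j-\Gamma$, we get $|\langle\bar g_j,u\rangle|\le A_j+B_j+\Gamma$. The expected average of the right side is $K$, so $K\ge0$. Also $|\langle\bar g_j,u\rangle|\le1$, and therefore

$$\mathbb E\langle g_j,u\rangle^2\le\mathbb E\langle\bar g_j,u\rangle^2+1/b\le\mathbb E|\langle\bar g_j,u\rangle|+1/b.$$

This proves the first bound.

Under interpolation, $u$ minimizes every $f_i$ over $W$. Let $F_j$ be the average loss of batch $j$, and put $\Gamma_j=F_j(0)-F_j(u)\ge0$. Then $\mathbb E\Gamma_j=\Gamma$. By (4), both $\langle g_j,v_j-u\rangle+2\kappa$ and $\langle g_j,v_j\rangle+\Gamma_j+2\kappa$ are non-negative. The same argument now applies to $g_j$ itself:

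$$\langle g_j,u\rangle^2\le|\langle g_j,u\rangle|\le\langle g_j,v_j-u\rangle+\langle g_j,v_j\rangle+2\Gamma_j+4\kappa.$$

Average and take expectations, noting that $\zeta\ge2\kappa$ by construction. ∎

## B PROOFS OF THE UPPER BOUNDS

**Proof of Theorem 1.** Let $\Gamma(x)=f(x)-\min_{B(x,\delta)}f$. Since $G\alpha=\beta\delta$, Lemma 1 gives

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac12\mathbb E\Gamma(x_t)+33\beta\delta^2.$$

The average of $\mathbb E\Gamma(x_t)$ over $t\le T$ is therefore at most $2\Delta/T+66\beta\delta^2\le68\beta\delta^2$.

Fix $x$ and put $r=\|x-\hat x\|$. By (4), $\psi(y)=f(y)+\frac\beta2\|y-x\|^2$ is convex. The objective defining $\hat x$ is $\beta$-strongly convex, which gives $\psi(x)-\psi(\hat x)\ge\beta r^2$.

If $r\ge\delta$, the point $y=x+\delta(\hat x-x)/r$ satisfies $f(y)\le\psi(y)\le f(x)-\beta r\delta$, so $\Gamma(x)\ge\beta r\delta$. If $r<\delta$, then $\mathcal G(x)<2\beta\delta$. In both cases,

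$$\mathcal G(x)\le2\Gamma(x)/\delta+2\beta\delta.$$

The average of $\mathbb E\mathcal G(x_t)$ is at most $138\beta\delta\le\epsilon$. ∎

**Proof of Theorem 2.** Let $E_t$ be the expected error. Then $E_1\le GD$, and Lemma 1 gives $E_{t+1}\le E_t/2+50GD(3/4)^t$. The claim follows by induction. ∎

**Proof of Theorem 3.** Fix an epoch and rescale as in Section 4.

We first check that $\lambda\ge\sqrt{\alpha/3}$. If the first term attains the maximum in the definition of $m$, then $m\le2(3/\alpha)^{3/2}$, so $4m^{-1/3}\ge\sqrt{\alpha/3}$. Otherwise $b^{-1/2}\ge\sqrt{\alpha/3}$. The hypothesis therefore gives $\kappa^2\le\lambda$, and so $\omega\le\rho$.

Let $p$ be the minimum-norm point of $\operatorname{conv}\{\nabla f(w):\|w\|\le1\}$. Put $u=-p/\|p\|$, or $u=0$ if $p=0$. At each query point $w_j$, the number $\mu_j=-\langle\nabla f(w_j),u\rangle$ lies in $[\|p\|,1]$. With $\mu=\frac1m\sum_j\mathbb E\mu_j$, it follows that $\mathbb EQ(u)\le\mu+1/b$.

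Integrating over $\tau_j$ shows that the expected change of $f$ along increment $j$ is $\mathbb E\langle g_j,v_j\rangle/m$. By (7), (5) and $\lambda^2b\ge1$, the expected change over the epoch is

$$\mathbb ER(u)-\mu\le5\rho+\mu/5-\mu\le5\alpha-\tfrac45\|p\|.$$

In the original scale, this reads

$$\mathbb E[f(x_{t+1})\mid x_t]-f(x_t)\le\delta\big(5G\alpha-\tfrac45\mathcal G_\delta(x_t)\big).$$

Take expectations and sum over $t$. ∎

## C PROOF OF THEOREM 4

Narrow valleys are classical hard instances for subgradient methods (Goffin, 1977). Our valley has walls that push the iterate backward, so a long step loses on its return whatever it gained.

**The instances.** Let $0<a\le1/8$, $L>0$ and $\chi\in\{0,1\}$. Let $q$ be the continuous 12-periodic function that equals $5$ on $[0,1]$, equals $-1$ on $[2,11]$, and is linear on $[1,2]$ and $[11,12]$. Its mean is zero. Define

$$w(r)=aL\Big(3+\int_0^{r/L}q(s)\,ds\Big).$$

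Then $0<w\le11aL$ and $-a\le w'\le5a$. Moreover, $w'$ is $(6a/L)$-Lipschitz and equals $5a$ on every interval $[12jL,12jL+L]$. Put

$$F(r,z)=ar+|z|+(|z|-8ar)_++\chi\,(|z|-w(r))_+,\qquad f_i=\tfrac G8F.$$

We have $F\ge0$ and $F(0,0)=0$. Also $f_i=\ell\circ h$, where

$$h=\tfrac G2\big(r,z,\chi w(r)\big),\qquad\ell(y)=\tfrac14\big[ay_1+|y_2|+(|y_2|-8ay_1)_++\chi(|y_2|-y_3)_+\big].$$

The loss $\ell$ is convex and 1-Lipschitz. The Jacobian of $h$ has Frobenius norm at most $G$ and Lipschitz constant $3\chi aG/L$. At kinks, we give the absolute value derivative $1$ and the positive part derivative $0$.

**The potential.** Let $\Phi(r,z)=r+2a|z|$, and absorb the factor $G/8$ into the step size $\eta\ge0$. Put $\theta_1=\mathbf 1\{|z|>8ar\}$ and $\theta_2=\chi\mathbf 1\{|z|>w(r)\}$. One step gives

$$r^+=r-\eta\big(a-8a\theta_1-w'(r)\theta_2\big),\qquad|z^+|=\big||z|-\eta(1+\theta_1+\theta_2)\big|.$$

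The following hold for every $\eta\ge0$.

(i) $\Phi^+\ge\Phi-4a|z|$. Indeed, $r^+-r\ge-2a\eta$ and $|z^+|-|z|\ge\eta-2|z|$.

(ii) If $\theta_1=1$, then $\Phi^+\ge\Phi$. Indeed, $r^+-r\ge6a\eta$ and $|z^+|-|z|\ge-3\eta$.

(iii) If $\theta_1=0$, $\theta_2=1$ and $w'(r)=5a$, then $\Phi^+\ge\Phi$. Indeed, $r^+-r=4a\eta$ and $|z^+|-|z|\ge-2\eta$.

If $\theta_1=0$, then $|z|\le8ar\le8a\Phi$. So (i) and (ii) imply

$$\Phi^+\ge(1-32a^2)\,\Phi\qquad\text{whenever }\Phi\ge0. \tag{11}$$

**Part (a).** Take $\chi=0$, $x_1=(D,0)$ and $a=64\epsilon/(GD)$. For small $c$ we have $a\le1/8$. By (11), $\Phi\ge D/2$ for the first $1/(64a^2)$ iterates.

Projection onto $X$ moves a point along the segment toward $x_1$, on which $\Phi$ is affine. The projected point has potential at least $\min\{D,\Phi^+\}$, so the same conclusion holds with projections.

Each of these iterates has $F\ge ar+|z|\ge a\Phi\ge aD/2$. Those in $X$ have $|z|\le D$, and hence $r\ge D/4$. Their convex combinations therefore have $F\ge aD/4$. In all cases $f\ge aGD/32=2\epsilon$.

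**Part (b).** Take

$$\chi=1,\qquad a=\frac{16\epsilon}G,\qquad L=\frac{3aG}\beta,\qquad r_1=\frac\Delta{64aG},\qquad x_1=(r_1,0).$$

Then (A2) holds and $f(x_1)\le\Delta$. Since $\beta\Delta\le G^2$, we have $32a^2r_1\le L/4$. For small $c$, we also have $a\le1/8$ and $r_1/L=\beta\Delta/(192a^2G^2)\ge96$.

*Stationary points have small potential.* Suppose $\mathcal G(x)\le\epsilon$. By the optimality of $\hat x=(\hat r,\hat z)$, no unit direction decreases $f$ at $\hat x$ at a rate greater than $\epsilon$. If $\hat z\ne0$, reducing $|z|$ decreases $f$ at rate at least $G/8>\epsilon$. If $\hat z=0$ and $\hat r>0$, reducing $r$ decreases $f$ at rate $aG/8=2\epsilon$.

Hence $\hat z=0$ and $\hat r\le0$, so $\Phi(\hat x)\le0$. Since $\|x-\hat x\|\le\epsilon/(2\beta)\le L$, we conclude that $\Phi(x)\le2L<r_1/2$.

*The potential decreases slowly.* Consider the intervals $I_j=[12jL+L/4,\,12jL+L]$ that are contained in $[r_1/2,r_1)$. There are at least $r_1/(24L)-2\ge r_1/(48L)$ of them.

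Suppose $\Phi\in I_j$. If $\theta_1=1$, then $\Phi$ does not decrease, by (ii). Otherwise,

$$0\le\Phi-r=2a|z|\le16a^2r_1\le L/4,$$

so $w'(r)=5a$. Then either (iii) applies, or $|z|\le11aL$ and (i) applies. Thus every step from $I_j$ lowers $\Phi$ by at most $44a^2L$.

By (11), a step from above $I_j$ ends at most $L/4$ below its upper endpoint. Passing below $I_j$ therefore requires a further descent of $L/2$ by steps that start in $I_j$. This takes at least $1/(88a^2)$ such steps.

The intervals are disjoint, and $\Phi$ starts above all of them. Reaching $\Phi<r_1/2$ therefore takes at least

$$\frac{r_1}{48L}\cdot\frac1{88a^2}=\Omega\Big(\frac{\beta\Delta G^2}{\epsilon^4}\Big)$$

steps. ∎
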